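# KL Is the Only Computationally Tractable $f$-Divergence for Log-Linear DPO

Claude

*Autonomous unpublished manuscript*

## Abstract

The KL penalty behind DPO can be replaced by any $f$-divergence whose generator satisfies $f'(0^+)=-\infty$, convex or not, and a direct preference loss still results. Pipano et al. (2026) call such generators DPO-inducing. We determine which of these losses can be minimized efficiently over log-linear policies, and find three classes. If $f$ generates a multiple of KL, the problem is convex. If $f'$ grows like a logarithm at large scales but $f$ is not of KL type, then accurate minimization is NP-hard, while rescaling an ordinary DPO solution gives a constant-factor approximation. For every other $f$, it is NP-hard to improve on the untrained reference policy by any fixed amount, even when a policy of almost zero loss exists and each prompt has at most three responses. This last class contains SquaredPO, the $\chi$PO generator, reverse KL and Jensen–Shannon. Under a standard cryptographic assumption, every non-KL generator is also hard on exactly well-specified data, whatever model the learner outputs.

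## 1 Introduction

Direct preference optimization (DPO; Rafailov et al., 2023) aligns a language model by minimizing a single loss on pairs of responses. It is derived from reward maximization under a KL penalty. Wang et al. (2024) carried the derivation over to convex $f$-divergences. Pipano, Sabach, Asadi and Ghavamzadeh (2026) then removed convexity and characterized the generators for which the derivation works. They present this *DPO-inducing* class as the one on which alignment remains tractable, and they choose a nonconvex member of it, SquaredPO, to counter likelihood displacement.

Tractability in that work means that the loss can be written down in terms of the policy. DPO has a stronger property: for log-linear policies it is logistic regression, so its loss can also be minimized. We ask how much of the DPO-inducing class shares this property.

We first show that only KL does. For every other generator, however close to KL, minimizing the loss to within some constant is NP-hard. The reason is that the softmax normalizer cancels from the loss only for KL. For other generators, responses that never appear in the data influence the loss through this normalizer, and they can encode Boolean constraints. Assuming local pseudorandom generators, the difficulty persists when the preferences follow the model exactly and the learner may output any efficient predictor.

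We then characterize the generators that admit a constant-factor approximation, which we call *roughly logarithmic*. For them, it suffices to run DPO and rescale its parameters. For all others, the strongest possible lower bound holds. The reference policy always has loss $\log 2$, and it is NP-hard to tell whether the optimum is below $\varepsilon$ or above $\log 2-\varepsilon$.

Neither classification assumes that $f$ is convex or twice differentiable.

## 2 Preliminaries

Fix $\beta>0$ and a continuously differentiable $f:(0,\infty)\to\mathbb R$ with $f(1)=0$ and $\lim_{t\to0^+}f'(t)=-\infty$. When this limit exists, the last condition is equivalent to being DPO-inducing (Pipano et al., 2026, Corollary 1). These assumptions hold throughout. Write

$$\psi(s)=\beta f'(e^s),\qquad \Delta(s,u)=\psi(s+u)-\psi(s),\qquad \ell(m)=-\log\sigma(m)=\log(1+e^{-m}),$$

where $\sigma$ is the sigmoid. Thus $\psi$ is continuous and $\psi(-\infty)=-\infty$.

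An *instance* lists finitely many prompts $x$ and, for each, finitely many responses $y$. It gives reference probabilities $\pi_{\rm ref}(y\mid x)>0$, features $\phi(x,y)\in\mathbb Q^d$, and a distribution $\mathcal D$ over triples $(x,y_w,y_l)$ of a prompt, a winner and a loser. All these numbers are rational. The log-linear policy with parameter $\theta\in\mathbb R^d$ is

$$\pi_\theta(y\mid x)=\frac{\pi_{\rm ref}(y\mid x)\,e^{\langle\theta,\phi(x,y)\rangle}}{Z_\theta(x)},$$

where $Z_\theta(x)$ normalizes. We call $\langle\theta,\phi(x,y)\rangle$ the *logit* of $y$, and $s_\theta(x,y)=\log\big(\pi_\theta(y\mid x)/\pi_{\rm ref}(y\mid x)\big)$ its *log-ratio*. The $f$-DPO loss and its *margin* are

$$\mathcal L_f(\theta)=\mathbb E_{\mathcal D}\,\ell\big(m_\theta(x,y_w,y_l)\big),\qquad m_\theta(x,y,y')=\psi(s_\theta(x,y))-\psi(s_\theta(x,y')).$$

The reference policy is $\pi_0$, and $\mathcal L_f(0)=\log2$. For $f(t)=t\log t$ and $\beta=1$, the loss is

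$$\mathcal L_{\rm DPO}(\theta)=\mathbb E_{\mathcal D}\,\ell\big(\langle\theta,\phi(x,y_w)-\phi(x,y_l)\rangle\big).$$

This function is convex, and the ellipsoid method minimizes it over a box in polynomial time.

Let $p$ be the frequency with which $y$ beats $y'$ on $x$ in $\mathcal D$. Let $H(\mathcal D)$ be the entropy of the winner given the prompt and the unordered pair. Then

$$\mathcal L_f(\theta)-H(\mathcal D)=\mathbb E\,\mathrm{kl}\big(p\,\|\,\sigma(m_\theta(x,y,y'))\big)\ge0, \tag{1}$$

where $\mathrm{kl}$ is the divergence between Bernoulli laws. So a loss close to $H(\mathcal D)$ means that the Bradley–Terry (BT) model with reward $\beta f'(\pi_\theta/\pi_{\rm ref})$ fits the data almost exactly.

The generator and $\beta$ are fixed and are not part of the input. Constants may depend on them.

## 3 The Complexity of $f$-DPO

### 3.1 Which Losses Can Be *Minimized*?

**Definition 1.** The generator $f$ is *of KL type* if $\psi$ is affine. Equivalently, $f(t)=At\log t+B(t-1)$ with $A>0$.

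These generators give the DPO loss with coefficient $A\beta$. Every other choice is hard, even on data that the model fits.

**Theorem 1** (Proof in Appendix A.1). *Suppose $f$ is not of KL type. There is $\gamma>0$ such that, for every $\eta\in(0,\gamma)$, it is NP-hard to distinguish between the following cases:*

- *some $\theta\in\{-1,1\}^d$ has $\mathcal L_f(\theta)\le H(\mathcal D)+\eta$;*
- *every $\theta\in\mathbb R^d$ has $\mathcal L_f(\theta)\ge H(\mathcal D)+\gamma$.*

*This holds with at most four responses per prompt and with feature norms bounded independently of the instance size.*

Theorem 1 leaves open that a larger model could fit the data more easily. To address this, consider a *well-specified problem*. The learner receives independent samples $(x,y,y')$, each with the full response list, reference probabilities and features of $x$. In each sample, $y$ wins with probability $p^\star=\sigma(m_{\theta^\star}(x,y,y'))$ for an unknown $\theta^\star$. We use the following assumption, in the form stated by Daniely and Vardi (2021).

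**Assumption 1** (Local pseudorandom generators). For every $\zeta>1$ there are $k$ and $P:\{-1,1\}^k\to\{0,1\}$ with the following property. Draw $z\in\{-1,1\}^n$ uniformly, and draw $n^\zeta$ independent uniform ordered $k$-tuples $S$ of distinct indices. Given the tuples, no randomized polynomial-time algorithm distinguishes the bits $P(z_S)$ from independent uniform bits with advantage greater than $1/3$.

**Theorem 2** (Proof in Appendix A.2). *Suppose Assumption 1 holds and $f$ is not of KL type. There is $\gamma>0$ such that no polynomial-time learner can, on every well-specified problem, output with probability at least $2/3$ a circuit $\hat p$ satisfying $\mathbb E(\hat p-p^\star)^2\le\gamma$.*

*This remains true for running time $C\cdot\mathrm{poly}(d)$, where $C$ depends arbitrarily on $\|\theta^\star\|_\infty$, the number of responses per prompt, and the bit length of the individual features and reference probabilities.*

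By Pinsker's inequality, the excess population loss of any policy is at least twice the squared error of its predicted preferences. Theorem 2 therefore covers all policies whose predictions can be evaluated efficiently, neural networks included. The obstacle is purely computational, since $O(d)$ samples suffice for the problems in the proof. For KL, projected stochastic gradient descent solves the same task in polynomial time.

### 3.2 Which Losses Can Be *Approximated*?

The constant in Theorem 1 may be small, so one may still hope for a useful approximation. The following condition decides whether one exists.

**Definition 2.** The generator $f$ is *roughly logarithmic* if there are $0<a\le b$ and $c\ge0$ such that

$$au-c\ \le\ \Delta(s,u)\ \le\ bu+c\qquad\text{for all }s\in\mathbb R,\ u\ge0. \tag{2}$$

In words, $f'(t')-f'(t)$ is comparable to $\log(t'/t)$, up to an additive constant. We may take $a$ and $b$ rational.

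**Theorem 3** (Proof in Appendices A.3 and A.4).

1. *Suppose $f$ satisfies (2), and put $C=e^cb/a$. If $\hat\theta$ minimizes $\mathcal L_{\rm DPO}$ to within $\eta$ over $\|\theta\|_\infty\le b\rho$, then*
$$\mathcal L_f(\hat\theta/a)\le C^2\min_{\|\theta\|_\infty\le\rho}\mathcal L_f(\theta)+C\eta .$$
2. *Suppose $f$ is not roughly logarithmic. For every $\varepsilon\in(0,\frac12\log2)$, it is NP-hard to distinguish between the following cases, even with at most three responses per prompt:*
   - *some $\theta\in\{0,1\}^d$ has $\mathcal L_f(\theta)\le\varepsilon$;*
   - *every $\theta\in\mathbb R^d$ has $\mathcal L_f(\theta)\ge\log2-\varepsilon$.*

The gap in part 2 cannot be widened, because the optimum always lies in $[0,\log 2]$. Unless P = NP, a constant-factor approximation exists exactly when rescaled DPO already provides one.

For the usual generators, the condition is easy to test.

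**Corollary 1** (Proof in Appendix A.5). *Suppose $f$ is twice continuously differentiable and $tf''(t)$ has limits, possibly infinite, as $t\to0^+$ and as $t\to\infty$. Then $f$ is roughly logarithmic if and only if both limits lie in $(0,\infty)$.*

| Generator | $tf''(t)$ | Limits at $0^+$, $\infty$ | Complexity |
|---|---|---|---|
| KL | $1$ | $1,\ 1$ | polynomial time |
| KL + Jensen–Shannon | $1+1/(1+t)$ | $2,\ 1$ | NP-hard, 4-approximable |
| Jensen–Shannon | $1/(1+t)$ | $1,\ 0$ | maximal gap |
| Reverse KL | $1/t$ | $\infty,\ 0$ | maximal gap |
| Jeffreys | $1+1/t$ | $\infty,\ 1$ | maximal gap |
| $\alpha$-divergence, $\alpha>0$ | $t^{-\alpha}$ | $\infty,\ 0$ | maximal gap |
| $\chi$PO, without clipping | $1+t$ | $1,\ \infty$ | maximal gap |
| SquaredPO | $(1-\log t)/t$ | $\infty,\ 0$ | maximal gap |

*Table 1: The DPO-inducing generators discussed by Pipano et al. (2026), and one example from the middle class. "Maximal gap" refers to part 2 of Theorem 3. For these rows, the hard instances have feature norms bounded independently of their size.*

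## 4 SquaredPO

SquaredPO uses $f(t)=\frac12(\log t)^2$, so $\psi(s)=\beta se^{-s}$. Pipano et al. read this as DPO with an adaptive coefficient $\beta e^{-s}$, which grows when a response loses probability. The same mechanism gives a simple picture of our lower bound.

Take a prompt on which the winner and the loser have tiny reference probabilities, and a third response has logit zero. The normalizer is then close to one. With two parameters $z,z'$, we can give the loser log-ratio approximately $-Nz'$ and the winner log-ratio approximately $-z-Nz'$. In the limit, the margin is

$$0\ \text{ at }(z,z')=(0,1),\qquad -\beta e\ \text{ at }(1,0),\qquad \text{at most }-\beta\delta e^{N\delta}\ \text{ when }z,z'\ge\delta>0 .$$

For large $N$, the loss stays bounded at the two Boolean points and is huge when both parameters are at least $\delta$. A tiny fraction of such prompts forces an either-or choice on the parameters.

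The implementation of SquaredPO clips the adaptive coefficient, giving $\psi(s)=\beta s\,e^{\min\{-s,50\}}$. This function is continuous, tends to $-\infty$ on the left, and is bounded above. It violates (2), so the clipped loss also has the maximal gap.

Pipano et al. call $f$ *displacement-resistant* if its minimizer is at least $1$. Some generators of KL type qualify, such as $t\log t-t+1$, but their loss is still the DPO loss. By Theorem 1, every choice of $f$ that changes the loss, beyond rescaling $\beta$, makes its minimization NP-hard.

## 5 Related Work

The closest work is that of Pipano et al. (2026), whose class of generators we classify. The $f$-DPO loss is due to Wang et al. (2024). Huang et al. (2025) prove statistical guarantees for a minimizer of the $\chi$PO objective, and Wu et al. (2026) analyze RLHF under general $f$-divergence regularization. To our knowledge, the complexity of minimizing $\mathcal L_f$ as a function of $f$ has not been determined before.

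Nika et al. (2024) study the statistical behavior of DPO with log-linear policies. Foster et al. (2025) give computational lower bounds for exploration with linear softmax models over very large response spaces. Our instances are offline and have constantly many responses per prompt, so sampling and normalization are easy. Razin et al. (2025) and Yuan et al. (2024) explain displacement through the local dynamics of training, whereas our results concern global minimization.

Hardness of training goes back at least to Blum and Rivest (1992). Auer et al. (1995) showed that pairing a neuron with a mismatched loss can create exponentially many local minima. The gap in Theorem 3 is analogous to the $1-\varepsilon$ versus $\frac12+\varepsilon$ gap for halfspaces (Guruswami and Raghavendra, 2009; Feldman et al., 2009). Our reductions start from theorems of Håstad (2001) and Dinur et al. (2005). The passage from a learner to a distinguisher in Theorem 2 follows Daniely and Vardi (2021). The new step there is to encode the predicate exactly in the softmax normalizer.

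## 6 Conclusion

Over log-linear policies, the DPO-inducing losses fall into three classes. The KL loss can be minimized efficiently. The other roughly logarithmic losses are NP-hard to minimize but are approximated by DPO. For the rest, no polynomial-time algorithm can guarantee any fixed improvement on the reference policy unless P = NP.

**Limitations.** These are worst-case results, and they do not say that training fails on typical datasets. They concern the loss and the prediction of preferences, and not downstream reward. Theorem 2 is conditional on Assumption 1. The constructions use responses that are never compared, so they leave open the case of well-specified data with both responses drawn from $\pi_{\rm ref}$. We have not determined the best approximation factor within the middle class, and we do not treat generators for which $f'$ has no limit at zero.

## A Proofs

We use two published hardness results.

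**Fact 1** (Håstad, 2001). Given a CNF formula with three literals per clause, it is NP-hard to distinguish whether it is satisfiable or every assignment violates at least $1/10$ of its clauses.

**Fact 2** (Dinur et al., 2005, Lemmas 4.2 and 4.3 of the arXiv version). For every $\eta'\in(0,\frac12)$ there is $k$ with the following property. Given a $k$-uniform hypergraph with vertex weights summing to one, it is NP-hard to distinguish whether some vertex cover has weight at most $\eta'$ or every vertex cover has weight at least $1-\eta'$.

We specify a prompt by its reference probabilities and its logits, which are linear forms in the parameters. Each reduction uses finitely many constants that do not depend on its input. They are built into the reduction, so $f$ need not be computable.

For a linear form $u$, let $[u]$ be the prompt with two responses, uniform reference, and logits $u$ and $0$. Unless stated otherwise, the first response wins. The margin and loss of this prompt are

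$$\mu(u)=\psi\big(\log(2\sigma(u))\big)-\psi\big(\log(2\sigma(-u))\big),\qquad h(u)=\ell(\mu(u)).$$

The function $\mu$ is continuous and odd. Since $\psi(-\infty)=-\infty$, we have $\mu(\infty)=\infty$. Hence

$$h(0)=\log2,\qquad h(\infty)=0,\qquad h(-\infty)=\infty. \tag{3}$$

### A.1 Proof of Theorem 1

Call a prompt with a distinguished pair $(y,y')$ a *probe* if its logits are linear forms in two variables $(\tau,z)$ and its margin $g$ satisfies $g(1,1)=g(1,-1)$. Let $y$ win with probability $p=\sigma(g(1,1))$. The *excess* of the probe is $\mathrm{kl}(p\,\|\,\sigma(g(\tau,z)))$. It is continuous, and it vanishes exactly where $g(\tau,z)=g(1,1)$.

**Step 1: every point other than $(1,\pm1)$ has positive excess for some rational probe.**

Suppose $\tau\ne1$, and consider the probes $[N\tau]$ with $N$ rational. If $\tau\le0$, then $\mu(N\tau)\le0<\mu(N)$ for large $N$. Now let $\tau>0$, and suppose $\mu(N\tau)=\mu(N)$ for all rational $N$. By continuity this holds for all real $N$, so $\mu(N)=\mu(N\tau^j)$ for all integers $j$. Letting $\tau^j\to0$ gives $\mu\equiv0$, a contradiction.

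Suppose instead that $\tau=1$ and $|z|\ne1$. Take four responses, the first two being $y,y'$, with

$$\text{reference }(\kappa,\ \kappa,\ \tfrac12-\kappa,\ \tfrac12-\kappa),\qquad\text{logits }((X+D)\tau,\ X\tau,\ Nz,\ -Nz).$$

The margin is even in $z$, so this is a probe. As $\kappa\to0$, its margin at $(1,z)$ tends to $\Delta(X-\log\cosh(Nz),D)$.

By Lemma 2, there are $X_0,X_1,D$ with $\Delta(X_0,D)\ne\Delta(X_1,D)$. The continuous function $N\mapsto\log\cosh N-\log\cosh(Nz)$ vanishes at zero and tends to $+\infty$ or $-\infty$. After exchanging $X_0$ and $X_1$ if necessary, we can therefore choose $N$ at which it equals $X_1-X_0$. Put $X=X_0+\log\cosh N$. The limiting margins at $(1,1)$ and $(1,z)$ are then $\Delta(X_0,D)$ and $\Delta(X_1,D)$. The two margins remain different for small rational $\kappa$ and nearby rational $X,D,N$.

**Step 2: finitely many probes suffice.**

The probe $[\tau]$ with label probability $\tilde p$ has excess at least $\min\{\tilde p,1-\tilde p\}|\mu(\tau)|-\log2$. Choose $R\ge2$ so that this is at least $1$ whenever $|\tau|\ge R$, for all $\tilde p$ in a neighborhood of $\sigma(\mu(1))$. Put

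$$U=\{(\tau,z):|\tau-1|<\tfrac16,\ \big||z|-1\big|<\tfrac16\},\qquad K=\big([-R,R]\times[-2R-1,2R+1]\big)\setminus U.$$

By Step 1 and compactness, there are $J$ probes, including $[\tau]$, whose total excess is at least $2\gamma_0$ on $K$, for some $\gamma_0\in(0,1)$. Neither $J$ nor $\gamma_0$ depends on $\eta$.

Given $\eta$, replace the label probabilities by nearby rationals. If they are close enough, the total excess is still at least $\gamma_0$ on $K$, and each excess is at most $\eta$ at $(1,\pm1)$. By (3), choose an integer $M$ with $h(u)\le\eta$ for $u\ge M$ and $h(u)\ge1$ for $u\le-M/6$. Add the prompts $[M(2\tau-z)]$ and $[M(2\tau+z)]$. Their labels are deterministic, so their excess equals their loss. One of them has loss at least $1$ whenever $|\tau|\le R$ and $|z|\ge2R+1$.

We now have $J+2$ prompts. Each has excess at most $\eta$ at $(1,\pm1)$, and their total excess is at least $\gamma_0$ everywhere outside $U$.

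**Step 3: the reduction.**

Given a formula from Fact 1, let $\theta=(\tau,z_1,\dots,z_n)$. Give the two literals of variable $i$ the values $z_i$ and $-z_i$. For a clause with literal values $\xi_1,\xi_2,\xi_3$, create the prompt $[M(\xi_1+\xi_2+\xi_3+2\tau)]$, together with a copy of the $J+2$ prompts for each of its three variables. Weight all prompts equally. By (1), $\mathcal L_f-H(\mathcal D)$ is their average excess.

A satisfying assignment in $\{-1,1\}^n$, with $\tau=1$, gives $\xi_1+\xi_2+\xi_3+2\tau\ge1$ in each clause. Every excess is then at most $\eta$.

In the other case, take any $\theta$ and round each $z_i$ to its sign. Consider a violated clause. If one of its variables has $(\tau,z_i)\notin U$, the prompts of that variable have total excess at least $\gamma_0$. Otherwise $\xi_1+\xi_2+\xi_3+2\tau<-\frac52+\frac73=-\frac16$, and the clause prompt has loss at least $1$. Since at least $1/10$ of the clauses are violated, the theorem holds with $\gamma=\gamma_0/(10(3J+7))$. ∎

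### A.2 Proof of Theorem 2

There are positive rationals $\rho,\rho'$ and rationals $Z_0,Z_1>2$ such that the two numbers

$$p_j=\sigma\big(\beta f'(\rho/Z_j)-\beta f'(\rho'/Z_j)\big),\qquad j=0,1,$$

are different. To see this, take $X_0,X_1,D$ from Lemma 2 and a large $\rho'$. Set $\rho=\rho'e^D$ and $Z_j=\rho'e^{-X_j}$, and perturb to rationals. Put $\gamma=(p_0-p_1)^2/72$.

Suppose a learner runs in time $Cd^\zeta$ for an integer $\zeta\ge1$. Take $k$ and $P$ from Assumption 1 for $Q=n^{\zeta+1}$ tuples.

**Encoding the predicate.** For a seed $z$, set $d=n+2$ and

$$\theta^\star=(z_1\log2,\dots,z_n\log2,\ \log\rho,\ \log\rho').$$

Let $\kappa=1/(4(\rho+\rho'+1))$. For a tuple $S=(i_1,\dots,i_k)$, the prompt $x_S$ has the following responses:

- the compared responses $y,y'$, each of reference probability $\kappa$, with logits $\theta_{n+1}$ and $\theta_{n+2}$;
- for each $v\in\{-1,1\}^k$, a response of reference probability $q_v$, with logit $M\sum_jv_j\theta_{i_j}$;
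- one response with the remaining probability and logit $0$.

Then

$$Z_{\theta^\star}(x_S)=1+\kappa(\rho+\rho'-2)+\sum_vq_v\big(2^{M\langle v,z_S\rangle}-1\big).$$

We choose $q$ to solve the square linear system

$$\sum_vq_v\big(2^{M\langle v,w\rangle}-1\big)=Z_{P(w)}-1-\kappa(\rho+\rho'-2),\qquad w\in\{-1,1\}^k .$$

The right-hand sides are positive. The matrix divided by $2^{Mk}$ tends to the identity as $M\to\infty$. So for a large integer $M$, the solution is rational and positive, with sum less than $1/2$. The prompt is therefore valid, and its description does not depend on $z$. Moreover $Z_{\theta^\star}(x_S)=Z_{P(z_S)}$, so

$$p^\star(x_S,y,y')=p_{P(z_S)} .$$

With $S$ uniform, this is a well-specified problem. All quantities on which $C$ may depend are independent of $n$.

**The distinguisher.** We are given $Q$ tuples with bits $b_S$. Hold out the last $n$. For large $n$, the remaining tuples exceed the learner's sample budget.

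Enumerate all pairs $(\tilde p_0,\tilde p_1)$ in a dyadic grid of mesh at most $1/(10Q)$ and size $O(Q^2)$. For each pair, label the remaining prompts independently, letting $y$ win on $x_S$ with probability $\tilde p_{b_S}$. Run the learner up to its time bound. Turn its output into a classifier for $b_S$ by thresholding at a fixed rational in the middle third between $p_0$ and $p_1$. Accept if some classifier errs on at most $1/4$ of the held-out bits.

Suppose $b_S=P(z_S)$. For one grid pair, the simulated sample is within total variation distance $1/10$ of a well-specified sample. With probability at least $2/3-1/10$, the learner's output then has squared error at most $\gamma$. By Markov's inequality, its classifier has error at most $9\gamma/(p_0-p_1)^2=1/8$. By Hoeffding's inequality, we accept with probability at least $2/3-1/10-o(1)$.

If the bits are uniform, the held-out bits are independent of all the classifiers, and we accept with probability $O(Q^2e^{-n/8})=o(1)$. The advantage exceeds $1/3$, contradicting Assumption 1. ∎

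For the remark on sample size, note that every prompt applies the same continuous function to $k+2$ coordinates of $\theta$. A grid of constant mesh in a fixed box therefore contains a parameter whose predictions are uniformly close to $p^\star$. The grid has $2^{O(d)}$ points, so least squares over it needs only $O(d)$ samples.

### A.3 Proof of Theorem 3, Part 1

For $\lambda\ge1$ and $t\ge0$, both $1+\lambda t$ and $1+t^\lambda$ are at most $(1+t)^\lambda$. Hence, for all real $m$,

$$\ell(m-c)\le e^c\ell(m),\qquad \ell(\lambda m)\le\lambda\ell(m).$$

Fix a triple, and let $u=\langle\theta,\phi(x,y_w)-\phi(x,y_l)\rangle$. This is the difference of the two log-ratios. By (2), for either sign of $u$,

$$\min\{au,bu\}-c\le m_\theta\le\max\{au,bu\}+c .$$

Since $\ell$ is decreasing and $\ell(bu)\le(b/a)\ell(au)$, we get

$$\ell(m_\theta)\le e^c\max\{\ell(au),\ell(bu)\}\le C\ell(au),\qquad \ell(m_\theta)\ge e^{-c}\min\{\ell(au),\ell(bu)\}\ge\ell(bu)/C .$$

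Averaging gives $\mathcal L_{\rm DPO}(b\theta)/C\le\mathcal L_f(\theta)\le C\mathcal L_{\rm DPO}(a\theta)$. For any $\|\theta\|_\infty\le\rho$, it follows that

$$\mathcal L_f(\hat\theta/a)\le C\mathcal L_{\rm DPO}(\hat\theta)\le C\mathcal L_{\rm DPO}(b\theta)+C\eta\le C^2\mathcal L_f(\theta)+C\eta .\qquad∎$$

### A.4 Proof of Theorem 3, Part 2

Most generators allow a penalty like the one in Section 4, and we reduce from Fact 1. The remaining generators have very steep short intervals, and we use these to reduce from Fact 2.

**Definition 3.** The generator $f$ *admits barriers* if the following holds for all $0<\delta<R$ and $T\ge1$. There is an instance in two variables, with at most three responses per prompt, whose loss $B$ satisfies

$$B(z,z')\ge T\,B^\star\ \text{ on }[\delta,R]^2,\qquad\text{where }B^\star=\max\{1,B(1,0),B(0,1)\}.$$

Writing $t_+=\max\{t,0\}$, define

$$\lambda_\pm=\liminf_{s\to\pm\infty}\frac{\psi(s)}s,\qquad \Gamma=\sup_{X\in\mathbb R,\,D>0}\frac{D}{1+\Delta(X,D)_+}.$$

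Note that $\lambda_-\ge0$.

**Lemma 1.** *The generator $f$ admits barriers in each of these cases: (a) $\lambda_-=0$; (b) $\lambda_-=\infty$ or $\lambda_+=\infty$; (c) $\lambda_->0$ and $\Gamma=\infty$.*

*Proof.* **Case (a).** Choose a rational $D>0$ so large that $\psi(s)-\psi(s')\ge2T$ whenever $s\in[0,\log3]$ and $s'\le\log3-D\delta$.

There is $s_0\le0$ with $\psi(s_0)-\psi(s_0-D)<1$. Otherwise, iteration would give $\psi(s)\le\max_{[-D,0]}\psi-\lfloor|s|/D\rfloor$ for all $s\le0$, and hence $\lambda_-\ge1/D$.

Use one prompt with uniform reference and logits $(-Dz,\ 0,\ Ez-Nz')$, in which the first response beats the second. The log-ratios of the loser and the winner are

$$s_l=\log\frac3{e^{-Dz}+1+e^{Ez-Nz'}},\qquad s_w=s_l-Dz .$$

At $(0,1)$, the loss is $\log2$. At $(1,0)$, the choice $e^E=3e^{-s_0}-1-e^{-D}>0$ gives $s_l=s_0$, so the loss is less than $\ell(-1)<2$. This remains true for a nearby rational $E$. Thus $B^\star\le2$.

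Take an integer $N\ge|E|R/\delta$. On $[\delta,R]^2$, we have $s_l\in[0,\log3]$ and $s_w\le\log3-D\delta$. Since $\ell(m)\ge-m$, the loss there is at least $2T$.

**Cases (b) and (c).** In either case, we can choose a sign $\pm$, a number $0<\lambda<\lambda_\pm$, and $X\in\mathbb R$, $D>0$ such that

$$\lambda\delta D\ge4TE,\qquad\text{where }E=1+\Delta(X,D)_+ .$$

Consider

$$B_0(z,z')=\int_0^1\ell\big(-\Delta(Xz+tNz',Dz)\big)\,dt .$$

We have $B_0(0,1)=\log2$ and $B_0(1,0)\le E$. On $[\delta,R]^2$, the bound $\ell(-m)\ge m$ and Lemma 3 give

$$B_0(z,z')\ge\int_{Xz}^{(X+D)z}\frac{\psi(s+Nz')-\psi(s)}{Nz'}\,ds .$$

Here $s$ ranges over a bounded set and $|Nz'|\ge|N|\delta$. If $N$ has the chosen sign and $|N|$ is large, the integrand is therefore at least $\lambda$ throughout. So $B_0\ge\lambda\delta D\ge4TE$ on $[\delta,R]^2$.

Lemma 4 gives an instance whose loss $B$ is within $1$ of $B_0$ on $[0,R+1]^2$. Then $B^\star\le2E$, and $B\ge4TE-1\ge TB^\star$ on $[\delta,R]^2$. ∎

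Now fix a rational $\eta\in(0,\varepsilon/5]$. By (3), choose a rational $\nu>0$ with $h(-\nu)\le1$. Then choose $R>1$ with $h(-\nu\tau)\ge1/\eta$ for all $\tau\ge R$. Both reductions have a parameter $\tau$ and put weight $\eta$ on the prompt $[-\nu\tau]$. This prompt contributes at most $\eta$ when $\tau=1$, and it ensures that

$$\mathcal L_f(\theta)<1\quad\Longrightarrow\quad\tau<R. \tag{4}$$

#### Case I: $f$ admits barriers

Choose the following, in order:

- an integer $M_0$ with $h(M_0)\le\eta$;
- $\delta\in(0,1)$ with $h(M_0\tau)\ge\log2-\eta$ for $|\tau|\le\delta$;
- an integer $M$ with $h(u)\le1$ for $u\ge M$, and $h(u)\ge20/\eta$ for $u\le-M\delta/2$;
- a barrier $B$ for the square $[\delta/6,R]^2$ with $T=120/\eta$.

Let $J=\lceil B^\star\rceil\le2B^\star$. Then $B\ge60J/\eta$ on that square.

Given a formula from Fact 1, let $\theta=(\tau,z_1,\dots,z_n)$. Give the two literals of variable $i$ the values $z_i$ and $\tau-z_i$. The dataset has five parts:

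1. weight $\eta$ on $[-\nu\tau]$;
2. weight $\eta$ on $[M\tau]$;
3. weight $\eta$, spread evenly over the clauses, on $[M(\xi_1+\xi_2+\xi_3-\tau)]$, where $\xi_1,\xi_2,\xi_3$ are the literal values of the clause;
4. weight $\eta/J$, spread evenly over all occurrences of literals, on the barrier $B(\xi,\tau-\xi)$, where $\xi$ is the value of the literal;
5. the remaining weight, at least $1-4\eta$, on $[M_0\tau]$.

For a satisfying assignment in $\{0,1\}^n$ and $\tau=1$, each part contributes at most $\eta$. So $\mathcal L_f\le5\eta\le\varepsilon$.

In the other case, suppose some $\theta$ has $\mathcal L_f(\theta)<\log2-5\eta$. By (4), $\tau<R$. Part 2 forces $\tau>-\delta$. If $|\tau|\le\delta$, part 5 alone contributes at least $(1-4\eta)(\log2-\eta)\ge\log2-5\eta$. Hence $\delta<\tau<R$.

Declare variable $i$ true if $z_i>\tau/2$. Every false literal then has value at most $\tau/2$. A violated clause therefore satisfies one of two alternatives:

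- $\xi_1+\xi_2+\xi_3\le\tau/2$, and its prompt in part 3 has loss at least $20/\eta$;
- some literal has $\xi\in[\tau/6,\tau/2]$, so that $(\xi,\tau-\xi)\in[\delta/6,R]^2$.

One alternative holds for at least $1/20$ of all clauses. If it is the first, part 3 contributes at least $1$. If it is the second, part 4 contributes at least $\frac\eta J\cdot\frac1{60}\cdot\frac{60J}\eta=1$. Either is a contradiction.

The features in this reduction have bounded norms. Every maximal-gap row of Table 1 falls under Case I: Jensen–Shannon by Lemma 1(c), and the others by Lemma 1(b).

#### Case II: $f$ does not admit barriers

By Lemma 1, $0<\lambda_-<\infty$ and $\Gamma<\infty$. Put $G=2\Gamma$. The definition of $\Gamma$ gives

$$\Delta(s,u)\ge u/\Gamma-1>0\qquad\text{for all }s\in\mathbb R,\ u\ge G. \tag{5}$$

**Step 1: $\psi$ has steep short intervals.**

Suppose $|\Delta(s,u)|\le A$ for all $s$ and all $|u|\le D_0$, for some $A,D_0>0$. Subdividing an interval gives $|\Delta(s,u)|\le A(u/D_0+1)$ for all $u\ge0$. Together with (5), this implies (2), contrary to our hypothesis. Since $\Delta(s+u,-u)=-\Delta(s,u)$, we conclude that

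$$\sup_{X\in\mathbb R,\ |D|\le D_0}\Delta(X,D)=\infty\qquad\text{for every }D_0>0. \tag{6}$$

**Step 2: the constants.**

Put

$$R'=R+1,\qquad\Lambda=2R'(\lambda_-+2),\qquad\eta'=\frac\eta{2+4G\Lambda}.$$

Take $k$ from Fact 2 for $\eta'$. By (6), choose $X,D$ with

$$|D|\le\min\{G,\ \eta/(2k\Lambda)\},\qquad\ell(\Delta(X,D))\le\eta .$$

Let $W=R(|X|+|D|)+2G$. The function $\psi$ is bounded above on $(-\infty,W]$. By the definition of $\lambda_-$, we can therefore choose $S\ge2(W+G)$ such that $\psi(-S)\ge-(\lambda_-+1)S$ and $\psi\le S$ on $(-\infty,W]$. By (5), all values of $\psi$ on $[-W-S/2,W]$ lie in $[-(\lambda_-+1)S,\,S]$. With $N=S/(2R')$, this gives

$$|\psi(s)-\psi(s-Nz)|\le\Lambda N\qquad\text{for }|s|\le W,\ 0\le z\le R'. \tag{7}$$

**Step 3: a loss that rewards zero coordinates.**

Define

$$F_0(\tau,z)=\int_0^1\ell\big(\Delta(X\tau-tNz,D\tau)\big)\,dt .$$

We need three bounds. First, $F_0(1,0)\le\eta$ by the choice of $X,D$.

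Second, since $|D|\le G$, inequality (5) places both $\psi(s)$ and $\psi(s+D)$ between $\psi(s-2G)$ and $\psi(s+2G)$. So $|\Delta(s,D)|\le\Delta(s-2G,4G)$ for all $s$. Using $\ell(m)\le1+|m|$, Lemma 3 and (7), we get

$$F_0(1,1)\le1+\int_{X-2G}^{X+2G}\frac{\psi(s)-\psi(s-N)}N\,ds\le1+4G\Lambda .$$

Third, let $0<\tau\le R$ and $\tau/(2k)\le z\le R'$. Lemma 3 and (7) give

$$\left|\int_0^1\Delta(X\tau-tNz,D\tau)\,dt\right|\le\frac{|D|\tau\Lambda}z\le2k\Lambda|D|\le\eta .$$

Since $\ell(m)\ge\log2-m/2$, it follows that $F_0(\tau,z)\ge\log2-\eta$.

Lemma 4 gives an instance whose loss $F$ is within $\eta$ of $F_0$ on $[0,R']^2$. Thus

$$F(1,0)\le2\eta,\qquad F(1,1)\le2+4G\Lambda, \tag{8}$$

$$F(\tau,z)\ge\log2-2\eta\qquad\text{for }0<\tau\le R,\ \ \tau/(2k)\le z\le R'. \tag{9}$$

The function $F$ is continuous, and $F(0,0)=\log2$. Choose $\delta\in(0,1)$ such that $F\ge\log2-\eta$ on $[-2\delta,2\delta]^2$.

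**Step 4: the reduction.**

Given a hypergraph from Fact 2, use the parameter $\tau$ and one parameter $z_v$ per vertex. Consider the linear forms

$$z_v\ \text{ and }\ \tau-z_v\quad\text{for each vertex }v,\qquad\sum_{v\in e}z_v-\tau\quad\text{for each edge }e. \tag{10}$$

Let $Q$ be their number. The two log-ratios of the prompt $[u]$ differ by $u$, so (5) gives $h(-u)\ge\mu(u)\ge u/\Gamma-1$ for $u\ge G$. Hence a sufficiently large constant multiple $M$ of $Q$ satisfies $h(u)\le1$ for $u\ge M$, and $h(u)\ge Q/\eta$ for $u\le-M\delta/2$. The dataset has three parts:

1. weight $\eta$ on $[-\nu\tau]$;
2. weight $\eta/Q$ on $[Mu]$ for each form $u$ in (10);
3. weight $1-2\eta$ on the instances $F(\tau,z_v)$, spread according to the vertex weights.

Suppose some cover has weight at most $\eta'$. Let $z$ be its indicator, and let $\tau=1$. All forms in (10) are nonnegative integers. By (8),

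$$\mathcal L_f\le\eta+\eta+2\eta+\eta'(2+4G\Lambda)=5\eta\le\varepsilon .$$

Suppose instead that every cover has weight at least $1-\eta'$. Take any $\theta$; we may assume $\mathcal L_f(\theta)<1$. Then $\tau<R$ by (4), and every form in (10) exceeds $-\delta/2$. In particular, $\tau>-\delta$ and $-\delta/2<z_v<\tau+\delta/2$ for all $v$.

If $\tau\le\delta$, then $F(\tau,z_v)\ge\log2-\eta$ for every $v$. If $\tau>\delta$, then every edge has $\sum_{v\in e}z_v>\tau/2$. The set $\{v:z_v\ge\tau/(2k)\}$ is then a vertex cover, so it has weight at least $1-\eta$, and (9) applies to each of its vertices. In both cases,

$$\mathcal L_f(\theta)\ge(1-2\eta)(1-\eta)(\log2-2\eta)\ge\log2-5\eta\ge\log2-\varepsilon .\qquad∎$$

### A.5 Proof of Corollary 1

We have $\psi'(s)=\beta tf''(t)$ at $t=e^s$. If both limits are positive and finite, then $\psi'$ lies in some interval $[a,b]\subset(0,\infty)$ outside a compact set, and it is bounded on that set. Integration gives (2).

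Conversely, divide (2) by $u$, let $s\to\pm\infty$, and then let $u\to\infty$. This places both limits of $\psi'$ in $[a,b]$. ∎

## B Technical Lemmas and Their Proofs

**Lemma 2.** *If $f$ is not of KL type, there are $X_0,X_1,D$ with $\Delta(X_0,D)\ne\Delta(X_1,D)$.*

*Proof.* Otherwise $\psi(s+u)-\psi(s)=\psi(u)-\psi(0)$ for all $s,u$. Then $\psi-\psi(0)$ is additive and continuous, hence linear. ∎

**Lemma 3.** *For all real $X,u$ and all $w\ne0$,*

$$\int_0^1\Delta(X+tw,u)\,dt=\int_X^{X+u}\frac{\psi(s+w)-\psi(s)}w\,ds .$$

*Proof.* Let $\Psi$ be an antiderivative of $\psi$. Both sides equal
$$\frac{\Psi(X+u+w)-\Psi(X+u)-\Psi(X+w)+\Psi(X)}{w}.\qquad∎$$

**Lemma 4.** *Let $A_t,A'_t$ be linear forms on $\mathbb R^2$ whose coefficients are continuous in $t\in[0,1]$. For every compact $K\subset\mathbb R^2$ and every $\eta>0$, there is an instance with three responses per prompt whose loss is within $\eta$ of*

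$$\int_0^1\ell\big(\psi(A_t(\theta))-\psi(A'_t(\theta))\big)\,dt$$

*for all $\theta\in K$.*

*Proof.* The integrand is uniformly continuous on $[0,1]\times K$. So an equally weighted Riemann sum approximates the integral uniformly on $K$. The finitely many forms in this sum can be replaced by nearby rational forms, with an arbitrarily small uniform error.

For each resulting pair $(A,A')$, create a prompt with reference $(\kappa,\kappa,1-2\kappa)$ and logits $(A,A',0)$, in which the first response beats the second. Its normalizer is $1+\kappa(e^{A}+e^{A'}-2)$, which tends to $1$ uniformly on $K$ as $\kappa\to0$. The two log-ratios therefore tend uniformly to $A$ and $A'$. Since $\psi$ is uniformly continuous on compact sets and $\ell$ is Lipschitz, a small rational $\kappa$ gives the claim. ∎
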